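# Minimax Estimation of the Epidemic Branching Factor in Noisy Contact Networks of Any Density

Claude

*Autonomous unpublished manuscript*

**Summary.** The branching factor of a contact network governs the early growth of an epidemic, yet it must usually be inferred from networks recorded with error. Li, Sussman and Kolaczyk proposed an asymptotically normal estimator based on three noisy replicates, but its justification requires an edge density bounded away from zero. We give a closed-form estimator, with a consistent variance estimate, for any fixed number $r\ge3$ of replicates and arbitrary degree sequences. It is asymptotically normal under a condition that is necessary for the existence of any uniformly consistent estimator. We also determine the minimax rate, apart from one logarithmically narrow range of branching factors. On bounded-degree networks with $n$ vertices and three replicates, our estimator tolerates false-edge probabilities $o(n^{-1/6})$. This cannot be improved, and the earlier estimator already fails at $n^{-1/2}$.

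**Keywords:** Branching factor; Noisy network; Method-of-moments; Minimax rate.

## 1. Introduction

In standard network models of an epidemic, the basic reproduction number is proportional to $\kappa-1$, where the branching factor $\kappa$ is the ratio of the second to the first moment of the degrees (Trapman et al., 2016). Percolation and immunization thresholds depend on the same quantity (Pastor-Satorras et al., 2015). Surveys and sensors both miss real contacts and record spurious ones, so $\kappa$ has to be estimated from noisy data.

Li, Sussman and Kolaczyk (2020), hereafter LSK, studied this problem in the noise model of Balachandran et al. (2017). They showed that the observed branching factor can be badly biased, and they constructed a method-of-moments estimator from three replicates. Their Theorem 4 states that this estimator is asymptotically normal with mean $\kappa$. Its proof appeals to Chang et al. (2022), whose theory for unknown error rates requires the edge density to stay away from zero. The density vanishes in all four classes of networks that LSK examine. The theorem also leaves open how fast the estimator converges and whether another could do better.

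Related work has taken other directions. Newman (2018) and Le et al. (2018) reconstruct the network itself from replicates. Li et al. (2021) study causal effects on noisy networks, and Lewbel et al. (2025) estimate misclassification rates and peer effects from many small networks. MacDonald and Kolaczyk (2026) extend Chang et al. (2022) to evolving networks, again with density bounded away from zero. Amed and Banerjee (2026) show that errors in calibrating the false-edge rate are amplified when edge turnover is estimated in sparse networks. We know of no published minimax theory for the branching factor.

Our contribution is a sharp form of Theorem 4 of LSK, in three parts.

- We prove a studentized central limit theorem for a new estimator, covering everything from bounded average degree to constant density. No restriction is placed on the shape of the degree sequence.
- We show that the condition of this theorem is necessary for uniformly consistent estimation. The LSK estimator is inconsistent on a polynomially wide range of error rates where the condition holds.
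- We prove lower bounds around every graph and match them up to constants, outside one narrow range.

The moment equations from which we start are those of Chang et al. (2022), and their explicit solution is classical for binomial mixtures (Blischke, 1962). The martingale treatment of quadratic forms follows de Jong (1987). One lower bound adapts the mixture method used for quadratic functionals (Ingster and Suslina, 2003; Collier et al., 2017).

Section 2 gives the model and notation. Section 3 presents the estimators, Section 4 the lower bounds, and Section 5 some examples. Proofs are in the appendices.

## 2. Background

### 2.1. Noise model

The true network $G=(V,E)$ is a fixed simple graph with $n$ vertices and $m$ edges. Put $N=\binom n2$. The edge density is $\delta=m/N$, the degrees are $d_i$, and their average is $d=2m/n$. We write the adjacency matrix as a vector $A\in\{0,1\}^N$ indexed by vertex pairs $e$. We observe replicates $Y^{(1)},\dots,Y^{(r)}\in\{0,1\}^N$.

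**Assumption 1 (Constant error probabilities).** In each replicate, a non-edge is recorded as an edge with probability $\alpha$, and an edge is missed with probability $\beta$. Both rates are unknown.

**Assumption 2 (Independent noise).** The variables $Y_e^{(s)}$ are independent.

**Assumption 3 (Large graphs).** The number $r\ge3$ is fixed and $n\to\infty$. For some fixed $c_0>0$,
$$d\ge2,\qquad \delta\le1-c_0,\qquad \beta\ge c_0,\qquad 1-\alpha-\beta\ge c_0 .$$

The graph and both rates may vary with $n$. We set
$$p=1-\beta,\qquad k=p-\alpha,\qquad g=p^r-\alpha^r .$$
We write $a\lesssim b$ for $a=O(b)$, $a\ll b$ for $a=o(b)$, and $a\asymp b$ when $a\lesssim b\lesssim a$.

### 2.2. The branching factor

Let $S=\sum_i d_i^2$ and $T=\sum_i d_i^3$. The branching factor is $\kappa=S/(2m)$.

Write $e\sim e'$ when two distinct pairs share a vertex. Define $N\times N$ matrices by $L_{ee'}=1\{e\sim e'\}$ and $B=L-2(n-2)N^{-1}\mathbf 1\mathbf 1^\top$. Then $A^\top LA=S-2m$, and
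$$\kappa=1+D+\omega,\qquad\text{where}\quad D=(n-2)\delta,\quad \omega=\frac{W}{2m},\quad W=A^\top BA. \tag{2.1}$$
Here $W=\sum_i(d_i-d)^2-2m(1-\delta)$ is a centred count of two-stars. Both $D$ and $|\omega|$ are at most $\kappa$.

Our results involve three rates of relative error:
$$\varepsilon_0=\frac{\sqrt T}{S},\qquad 
\varepsilon_r=\varepsilon_0+\frac{\alpha^{(r-1)/2}}{d}+\frac{\alpha^rn^{3/2}}{S},$$
$$\varepsilon_r^*=\varepsilon_0+\frac{\alpha^{r/2}}{d}+\frac{\alpha^{(r-1)/2}}{\sqrt{d\kappa}}+\frac{\alpha^rn^{3/2}}{S}.$$
The inequalities $S^2\le2mT$ and $T\le S^{3/2}$ give $(2m)^{-1/2}\le\varepsilon_0\le S^{-1/4}$. Since $\kappa\ge d\ge2$, we have $\varepsilon_r^*\lesssim\varepsilon_r$, and each of these two rates tends to zero exactly when
$$\alpha/d\to0\qquad\text{and}\qquad \alpha^rn^{3/2}/S\to0. \tag{C}$$
If $\alpha^{r-1}\lesssim\delta$, all three rates have the same order, because $T\ge nd^3$. This case includes all networks of constant density. It also includes the edge unbiasedness condition $\alpha|E^c|=\beta|E|$ of LSK.

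## 3. Estimator for the true branching factor

### 3.1. Construction

Let $K_e=\sum_sY_e^{(s)}$. For a polynomial $f(x)=\sum_{l\le r}f_lx^l$, put
$$f[e]=\sum_l f_l\binom{K_e}{l}\Big/\binom rl,\qquad \langle f\rangle=\frac1N\sum_e f[e].$$
The mean of $f[e]$ is $f(p)$ on edges and $f(\alpha)$ on non-edges. The vector $Z$ with entries $Z_e=x^r[e]=1\{K_e=r\}$ is the intersection of the replicates.

**Algorithm 1.**

1. Compute $\hat\mu=\langle x\rangle$, $\hat c_l=\langle(x-\hat\mu)^l\rangle$ for $l=2,3$, and $\hat\rho=\hat c_3/\hat c_2$. Set $\hat\alpha=\hat\mu-\{(\hat\rho^2+4\hat c_2)^{1/2}-\hat\rho\}/2$.
2. Compute $R_l=\langle(x-\hat\alpha)^l\rangle$ for $l=r-1,r$. Set $\hat k=R_r/R_{r-1}$.
3. Set $\hat\delta=R_r/\hat k^r$, $\hat p=\hat\alpha+\hat k$, $\hat g=\hat p^r-\hat\alpha^r$, $\hat A=(Z-\hat\alpha^r\mathbf 1)/\hat g$ and $\hat W=\hat A^\top B\hat A$. Return
$$\hat\kappa=1+(n-2)\hat\delta+\frac{\hat W}{2N\hat\delta}.$$

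If a step is undefined, return 1. Under (C), this has probability tending to zero.

The LSK estimator counts two-stars in a single replicate, where false edges have probability $\alpha$. Ours counts them in the intersection, where that probability is $\alpha^r$. Step 2 uses the two highest available moments for the same reason.

### 3.2. Asymptotic normality

To describe the variance, let $y=(x-\alpha)/k$ and define the polynomial
$$f=(D-\omega)\{ry^{r-1}-(r-1)y^r\}-\frac{2rk\omega}{g}\Big\{p^{r-1}y^{r-1}(y-1)-\frac{\alpha^{r-1}\delta}{1-\delta}\,y(y-1)^2\Big\}. \tag{3.1}$$
When $K_e\sim\mathrm{Bin}(r,q)$, the covariance of $\phi[e]$ and $\psi[e]$ is
$$C_q(\phi,\psi)=\sum_{l=1}^r\frac{\phi^{(l)}(q)\,\psi^{(l)}(q)}{(l!)^2\binom rl}\{q(1-q)\}^l. \tag{3.2}$$
Put $v_0=\alpha^r(1-\alpha^r)/g^2$, $v_1=p^r(1-p^r)/g^2$ and $H=\sum_{e\in E}(BA)_e^2$. Define $\sigma>0$ by
$$\begin{aligned}m^2\sigma^2={}&(N-m)C_\alpha(f,f)+mC_p(f,f)+\frac{2W}{g}\{C_p(f,x^r)-C_\alpha(f,x^r)\}\\&+v_0\{(n-6)W+2(n-4)m(1-\delta)\}+(v_1-v_0)H\\&+(n-2)\{Nv_0^2+2mv_0(v_1-v_0)\}+m(\kappa-1)(v_1-v_0)^2 .\end{aligned} \tag{3.3}$$
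This is an explicit function of $(\alpha,p,\delta,W,H)$. Let $\hat\sigma^2$ be its value at $(\hat\alpha,\hat p,\hat\delta,\hat W,\hat H)$, where
$$\hat H=\sum_e\hat A_e(B\hat A)_e^2-\hat J$$
and $\hat J$ is the plug-in value of $J=2(n-2)mv_0+2m(\kappa-1)(v_1-v_0)$.

**Theorem 1 (Asymptotic normality).** *Under Assumptions 1–3 and condition (C), we have $\sigma\asymp\kappa\varepsilon_r$, $\hat\sigma/\sigma\to1$ in probability, and*
$$\frac{\hat\kappa-\kappa}{\hat\sigma}\ \xrightarrow{d}\ N(0,1).$$

Thus $\hat\kappa\pm1.96\hat\sigma$ is an asymptotic 95% confidence interval, and no bootstrap is needed. The next result shows that the change of estimator matters.

**Proposition 1 (The LSK estimator).** *Let Assumptions 1–3 hold with $r=3$ and $\alpha\ll d^2$. Compute the LSK estimator from the solution of its moment equations that has $\alpha+\beta<1$. If $\alpha n^{3/2}/S$ does not tend to zero, then $\hat\kappa_{\rm LSK}/\kappa$ does not converge to 1 in probability.*

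### 3.3. Networks with visible hubs

The quantity $\tau=(\alpha^rn)^{1/2}$ measures the noise that false edges add to a degree in the intersection graph. Vertices whose degree is well above $\tau$ can be located, and the pairs at these vertices give a better estimate of $k$.

Assign each pair to a first or a second half by an independent fair coin. Let $z_i$ count the first-half pairs at $i$ with $Z_e=1$, and let $\bar z$ be the average of the $z_i$. Put
$$\theta=2^{\lfloor\log_2(\hat g\hat\kappa)\rfloor-3},\qquad w_i=(z_i-\bar z)\,1\{z_i-\bar z>\theta\},$$
$$R_l^*=\sum_{e=\{i,j\}\text{ in the second half}}(w_i+w_j)\,(x-\hat\alpha)^l[e].$$
Let $\hat\kappa^*$ be the output of Step 3 with $\hat k$ replaced by $R_r^*/R_{r-1}^*$.

**Theorem 2 (Visible hubs).** *Under the assumptions of Theorem 1, if $\kappa\gg d+\tau\sqrt{\log n}+\log n$, then $\hat\kappa^*/\kappa-1=O_p(\varepsilon_r^*)$.*

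## 4. Limits on estimation of the branching factor

Fix a sequence of models $(G,\alpha,\beta)$. Let $\mathcal N_C$ consist of the models $(G',\alpha,\beta')$ on the same vertices with $\beta/2\le\beta'\le\beta$, $d'\ge2$, $\delta'\le(1+\delta)/2$ and
$$m/C\le m'\le Cm,\qquad S/C\le S'\le CS,\qquad T'\le CT .$$
Primes refer to $G'$. Members of $\mathcal N_C$ satisfy Assumption 3 with $c_0/2$ in place of $c_0$, and their three rates are at most constant multiples of those of $G$. Theorems 1 and 2 hold along every sequence that meets their hypotheses, so their error bounds are uniform on $\mathcal N_C$.

We say that the minimax error is *at least of order* $t_n$ if, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\tilde\kappa}\ \sup_{\mathcal N_C}\ \mathbb P\big(|\tilde\kappa/\kappa'-1|\ge ct_n\big)>0 .$$
The infimum runs over all estimators based on the $r$ replicates.

**Theorem 3 (Lower bounds).** *There is an absolute constant $C$ such that the following holds under Assumptions 1–3 with $d\ge5$.*

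*(i) The minimax error is at least of order $\min(1,\varepsilon_r^*)$.*

*(ii) If $\kappa\lesssim d+\tau$, it is at least of order $\min(1,\varepsilon_r)$.*

*The bound $\varepsilon_0$ holds even if both error rates are known and $G'$ is known to be a subgraph of $G$.*

Combining the three theorems gives the following.

**Corollary 1 (Threshold and minimax rate).** *In the setting of Theorem 3, an estimator with $\tilde\kappa/\kappa'\to1$ in probability uniformly on $\mathcal N_C$ exists if and only if (C) holds. Under (C), the minimax rate is as follows.*

| Regime | Minimax relative error | Attained by |
|---|---|---|
| $\alpha^{r-1}\lesssim\delta$ | $\varepsilon_0$ | $\hat\kappa$ |
| $\kappa\lesssim d+\tau$ | $\varepsilon_r$ | $\hat\kappa$ |
| $\kappa\gg d+\tau\sqrt{\log n}+\log n$ | $\varepsilon_r^*$ | $\hat\kappa^*$ |

In the first regime, neither knowledge of the error rates nor a larger fixed number of replicates improves the order of the error.

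## 5. Illustration

**Bounded degrees.** Let $\alpha\asymp n^{-\gamma}$. Corollary 1 gives four phases.

| Range of $\gamma$ | Minimax relative error |
|---|---|
| $\gamma\ge1/(r-1)$ | $n^{-1/2}$ |
| $1/(r+1)\le\gamma\le1/(r-1)$ | $n^{-\gamma(r-1)/2}$ |
| $1/(2r)<\gamma\le1/(r+1)$ | $n^{1/2-r\gamma}$ |
| $\gamma\le1/(2r)$ | no consistent estimator |

With three replicates, $\hat\kappa$ is asymptotically normal and rate optimal for every $\gamma>1/6$. The LSK estimator is inconsistent for $0<\gamma\le1/2$. At $\gamma=1/2$ it fails while $\hat\kappa$ has error $n^{-1/2}$.

**Homogeneous networks.** If $T\asymp nd^3$, the minimax error under (C) is
$$(nd)^{-1/2}+\alpha^{(r-1)/2}/d+\alpha^r\sqrt n/d^2 .$$
For constant $\alpha>0$, consistent estimation is possible exactly when $d\gg n^{1/4}$. Some restriction beyond Assumptions 1 and 2 is therefore unavoidable.

**Inhomogeneous networks.** Suppose that the $i$th largest degree has order $(n/i)^{1/a}$ and that edge unbiasedness holds. The minimax error is $n^{-1/(2a)}$ for $1<a<2$, $n^{3/(2a)-1}$ for $2<a<3$, and $n^{-1/2}$ for $a>3$.

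## 6. Discussion

We have identified when the branching factor can be estimated from noisy replicates, and have given confidence intervals throughout that range. The three terms of $\varepsilon_r$ have separate causes: missed edges, calibration of the unknown error rates, and false two-stars.

Several questions remain. The minimax rate is undetermined when both $\alpha^{r-1}\gg\delta$ and $d+\tau\ll\kappa\lesssim\tau\sqrt{\log n}+\log n$. In that range it lies between $\varepsilon_r^*$ and $\varepsilon_r$. We have not obtained optimal constants or a limit law for $\hat\kappa^*$, and we report no simulations. Finally, we assume $\beta\ge c_0$, which LSK do not. This condition is used to bound variances and risks from below, and it is not needed for the bound $\hat\kappa/\kappa-1=O_p(\varepsilon_r)$.

## Appendix A. Preliminary results

Throughout, $\Delta=\max_id_i$, $u=\alpha+\delta$ and $\mathcal V=\varepsilon_r^2S^2$. We also write $h=BA$, $\zeta=(Z-\mathbb EZ)/g$ and $v_e=\operatorname{Var}\zeta_e$. Thus $v_e=v_0+(v_1-v_0)A_e\asymp A_e+\alpha^r$.

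The variable $(x-q)^l[e]$ is the average of $\prod_{s\in I}(Y_e^{(s)}-q)$ over the $l$-element sets $I$ of replicates. These products are orthogonal when $K_e\sim\mathrm{Bin}(r,q)$, so Taylor's formula gives (3.2). Equivalence of norms on polynomials of degree at most $r$ then gives
$$\operatorname{Var}\phi[e]\asymp\sum_{l=1}^r(A_e+\alpha^l)\,\phi^{(l)}(\alpha)^2. \tag{A.1}$$

The matrix $L$ has eigenvalue $2(n-2)$ on $\mathbf 1$, and eigenvalues $n-4$ and $-2$ on $\mathbf 1^\perp$. If $\Pi$ is the projection onto $\mathbf 1^\perp$, then $B=\Pi L$ and $B^2=(n-6)B+2(n-4)\Pi$. Also $h_{ij}=d_i+d_j-2A_{ij}-2D$. Hence $H\lesssim T$ and
$$\sum_eh_e=0,\qquad\sum_{e\in E}h_e=W,\qquad\|h\|^2=(n-6)W+2(n-4)m(1-\delta)\lesssim nS. \tag{A.2}$$

We have $\mathcal V\asymp T+\alpha^{r-1}n^2\kappa^2+\alpha^{2r}n^3$. Using $nd^2\le S\le n\kappa^2$ and $T\ge\kappa S$, we obtain
$$\sum_ev_eh_e^2+\sum_{e\sim e'}v_ev_{e'}\lesssim T+\alpha^rnS+\alpha^{2r}n^3\lesssim\mathcal V,\qquad u^rnS+u^{2r}n^3\lesssim\mathcal V. \tag{A.3}$$
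Let $b_*=\max_e\sum_{e'\sim e}v_{e'}$. Since $\Delta^3\le T\to\infty$,
$$b_*+\kappa+\max_e|h_e|\lesssim\Delta+\alpha^rn=o(\sqrt{\mathcal V}). \tag{A.4}$$
Finally, $B\mathbf 1=0$ and $\mathbb E(\mathbf 1^\top\zeta)^2\lesssim m+N\alpha^r$, so
$$Z^\top BZ/g^2=W+2h^\top\zeta+\zeta^\top L\zeta+O_p(d+\alpha^rn). \tag{A.5}$$

In the next two lemmas, the $\zeta_e$ may be any independent, centred, uniformly bounded variables with variances $v_e$.

**Lemma 1.** *Let $a$ and $a_e$ be fixed vectors in a Hilbert space, and suppose that $\sum_ev_e\langle z,a_e\rangle^2\le M\|z\|^2$ for all $z$. Then $Q=\|a+\sum_e\zeta_ea_e\|^2$ satisfies*
$$\operatorname{Var}Q\lesssim\big(M+\max_e\|a_e\|^2\big)\,\mathbb EQ .$$

*Proof.* Write
$$Q-\mathbb EQ=2\sum_e\zeta_e\langle a,a_e\rangle+\sum_{e\ne e'}\zeta_e\zeta_{e'}\langle a_e,a_{e'}\rangle+\sum_e(\zeta_e^2-v_e)\|a_e\|^2 .$$
Let $s=\sum_ev_e\|a_e\|^2$. Up to constants, the three variances are at most $M\|a\|^2$, $Ms$ and $s\max_e\|a_e\|^2$. Since $\mathbb EQ=\|a\|^2+s$, the claim follows. ∎

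**Lemma 2.** *Let the pairs $(\ell_e,\zeta_e)$ be independent and centred, and put $F=\sum_e\ell_e+\zeta^\top L\zeta/2$. If $1+b_*+\max_e\|\ell_e\|_\infty=o(\sqrt{\operatorname{Var}F})$, then $F/\sqrt{\operatorname{Var}F}\xrightarrow{d}N(0,1)$.*

*Proof.* Order the vertex pairs, and let $U_e=\sum_{e'<e,\,e'\sim e}\zeta_{e'}$. Then $F$ is the sum of the martingale differences $F_e=\ell_e+\zeta_eU_e$, and $\operatorname{Var}F=\sum_e(\mathbb E\ell_e^2+v_e\mathbb EU_e^2)$. Since $\mathbb EU_e^4\lesssim(1+b_*)\mathbb EU_e^2$,
$$\sum_e\mathbb EF_e^4\lesssim\big(\max_e\|\ell_e\|_\infty^2+1+b_*\big)\operatorname{Var}F=o\{(\operatorname{Var}F)^2\}.$$

The sum of the conditional variances has the form $Q$ of Lemma 1, in the direct sum of the $L^2$ spaces of the variables $(\ell_e,\zeta_e)$. The vectors are $a=(\ell_e)_e$ and $a_{e'}=(\zeta_e1\{e>e',\,e\sim e'\})_e$. We have $\|a_{e'}\|^2\le b_*$, and Cauchy–Schwarz gives
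$$\sum_{e'}v_{e'}\langle z,a_{e'}\rangle^2\le b_*\sum_{e'}v_{e'}\sum_{e\sim e'}\|z_e\|^2\le b_*^2\|z\|^2 .$$
Hence $Q/\operatorname{Var}F\to1$ in probability. This convergence and the fourth-moment bound are sufficient for the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). ∎

**Lemma 3.** *Let $\gamma_e=(LA)_e-(\kappa-1)=D-\omega+h_e$. Then $\sum_{e\in E}\gamma_e^2\asymp T$.*

*Proof.* On edges, $(LA)_{ij}=(d_i-1)+(d_j-1)$, and its average over $E$ is $2(\kappa-1)$. Therefore
$$\sum_{e\in E}\gamma_e^2=\sum_{e\in E}(LA)_e^2-3m(\kappa-1)^2\ge\frac14\sum_{e\in E}(LA)_e^2\ge\frac14\sum_id_i(d_i-1)^2\ge\frac{T-n}{16}.$$
Now use $T\ge8n$. The upper bound follows from $\sum_{e\in E}(LA)_e^2\le2T$. ∎

## Appendix B. Proof of Theorem 1

### B.1. The error rates

Let $M_l=\langle(x-\alpha)^l\rangle$ for $1\le l\le r$. Its mean is $\delta k^l$, and by (A.1) its variance is $O\{(\delta+\alpha^l)/N\}$. Thus
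$$M_1-\delta k=O_p(\sqrt{u/N}),\qquad M_l/\delta-k^l=O_p(m^{-1/2}+\alpha^{l/2}/d). \tag{B.1}$$
Put $\epsilon=m^{-1/2}+\alpha/d$. Then $\epsilon\to0$ by (C), and $\delta\epsilon\lesssim\sqrt{u/N}\lesssim m^{-1/2}$.

From $\hat c_2=M_2-M_1^2$ and $\hat c_3=M_3-3M_1M_2+2M_1^3$, we get
$$\hat c_2/\delta=k^2(1-\delta)+O_p(\epsilon),\qquad\hat\rho=k(1-2\delta)+O_p(\epsilon).$$
Define $\tilde k=(\hat\rho^2+4\hat c_2)^{1/2}$ and $\tilde\delta=2\hat c_2/\{\tilde k(\tilde k+\hat\rho)\}$. Then $\tilde k-k$ and $\tilde\delta/\delta-1$ are $O_p(\epsilon)$. Since $\hat\alpha=\hat\mu-\tilde k\tilde\delta$, the error $a=\hat\alpha-\alpha$ is $O_p(\sqrt{u/N})$.

The law with masses $1-\tilde\delta$ and $\tilde\delta$ at $\hat\alpha$ and $\tilde p=\hat\alpha+\tilde k$ has mean $\hat\mu$ and central moments $\hat c_2,\hat c_3$. It therefore integrates every cubic $\phi$ to $\langle\phi\rangle$. Taking $\phi=(x-\alpha)(x-p)^2$ gives
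$$(1-\tilde\delta)\,a\,(\hat\alpha-p)^2+\tilde\delta(\tilde p-\alpha)(\tilde p-p)^2=k^3\langle y(y-1)^2\rangle .$$
The second term is $O_p(\delta\epsilon^2)$, so
$$a=\frac{k}{1-\delta}\langle y(y-1)^2\rangle+o_p(m^{-1/2}). \tag{B.2}$$

For $l\ge2$ we have $R_l=M_l-laM_{l-1}+O_p(a^2)$. By (B.1), and because $a^2/\delta=O_p(1/m)$,
$$\frac{R_l}{\delta k^l}=\frac{\langle y^l\rangle}{\delta}-\frac{la}{k}+o_p(m^{-1/2}). \tag{B.3}$$
For $l=r-1$ and $l=r$, the right side is $1+O_p(\varepsilon_r)$. Now $\hat\delta=R_{r-1}^r/R_r^{r-1}$ and $\hat p=\hat\alpha+R_r/R_{r-1}$. In the first-order expansions of both, the terms in $a$ cancel, leaving
$$\frac{\hat\delta}{\delta}=\frac{\langle ry^{r-1}-(r-1)y^r\rangle}{\delta}+o_p(\varepsilon_r),\qquad \hat p-p=\frac{k\langle y^{r-1}(y-1)\rangle}{\delta}+o_p(\varepsilon_r). \tag{B.4}$$

### B.2. The leading term

By (2.1) and (A.3)–(A.5),
$$\hat\kappa-\kappa=(D-\omega)\Big(\frac{\hat\delta}{\delta}-1\Big)-2\omega\,\frac{\hat g-g}{g}+\frac{2h^\top\zeta+\zeta^\top L\zeta}{2m}+o_p(\kappa\varepsilon_r).$$
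Also $\hat g-g=rp^{r-1}(\hat p-p)-r\alpha^{r-1}a+o_p(\varepsilon_r)$. Substitute (B.2) and (B.4), and put $f_e=f+h_ex^r/g$ with $f$ from (3.1). This gives
$$\hat\kappa-\kappa=\frac Fm+o_p(\kappa\varepsilon_r),\qquad F=\sum_e\big(f_e[e]-\mathbb Ef_e[e]\big)+\frac12\zeta^\top L\zeta. \tag{B.5}$$
The two parts of $F$ are uncorrelated. Formulas (3.2) and (A.2) show that $\operatorname{Var}F=m^2\sigma^2$.

We claim that $\operatorname{Var}F\asymp\mathcal V$. Write $f=\sum_{l=1}^rb_ly^l$. By (3.1),
$$b_l=O(\delta\kappa)\ \ (l\le r-2),\qquad b_{r-1},\,b_r=O(\kappa). \tag{B.6}$$
The upper bound follows from (A.1), (A.3) and (B.6). For the lower bound, we treat the three terms of $\mathcal V$ in turn.

*The term $T$.* We have $f_e(p)-f_e(\alpha)=\gamma_e$. On edges, (A.1) therefore gives $\operatorname{Var}f_e[e]\gtrsim\gamma_e^2$, and Lemma 3 gives $\operatorname{Var}F\gtrsim T$.

*The term $\alpha^{2r}n^3$.* The quadratic part has variance $\frac12\sum_{e\sim e'}v_ev_{e'}\gtrsim\alpha^{2r}n^3$.

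*The term $\alpha^{r-1}n^2\kappa^2$.* The average of $f_e$ over all pairs is $f$. By (A.1) and Jensen's inequality,
$$\operatorname{Var}F\gtrsim N\sum_l\alpha^lb_l^2 .$$
Since $kp^{r-1}/g=1+O(\alpha)$, formula (3.1) gives $b_{r-1}=r(\kappa-1)+O\{(\alpha+\delta)\kappa\}$. This settles the case in which $\alpha$ and $\delta$ are both below a small constant. If $\alpha$ exceeds that constant, use
$$f(p)-f(\alpha)=D-\omega,\qquad f'(p)=-2r\omega p^{r-1}/g,$$
which imply $\sum_lb_l^2\gtrsim(D+|\omega|)^2\gtrsim\kappa^2$. If $\delta$ exceeds it, then $n^2\kappa^2\lesssim m\kappa^2\lesssim T$, and the first bound suffices.

This proves the claim, so $\sigma\asymp\kappa\varepsilon_r$. By (A.4), Lemma 2 applies to $F$, and (B.5) yields $(\hat\kappa-\kappa)/\sigma\xrightarrow{d}N(0,1)$.

### B.3. The variance estimate

We have shown that $\hat\delta/\delta-1$, $\hat p-p$ and $(\hat W-W)/S$ are $o_p(1)$, and that $\hat\alpha-\alpha=o_p(u)$. The plug-in errors in the $b_l$ are therefore $o_p$ of the bounds in (B.6). By (3.2),
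$$C_\alpha(f,f)=\sum_lb_l^2k^{-2l}\{\alpha(1-\alpha)\}^l\Big/\binom rl .$$
Apart from the error in $H$, the total plug-in error in (3.3) and in $J$ is thus
$$o_p\big\{N\kappa^2(\delta^2+u^{r-1})+\kappa S+T+u^rnS+u^{2r}n^3\big\}=o_p(\mathcal V).$$
It remains to prove that $\sum_e\hat A_e(B\hat A)_e^2=H+J+o_p(\mathcal V)$.

Put $\tilde A=A+\zeta$ and $q=h+L\zeta$. The variable $q_e$ is independent of $\zeta_e$, and $\mathbb E|\tilde A_e|\lesssim v_e$. By (A.3),
$$\mathbb E\sum_e|\tilde A_e|q_e^2\lesssim\sum_ev_e\mathbb Eq_e^2\lesssim\mathcal V .$$
We have $B\tilde A=\Pi q=q-z\mathbf 1$ with $z^2=O_p(\delta+\alpha^r)$. Hence $\sum_e|\tilde A_e|z^2=O_p\{N(\delta+\alpha^r)^2\}=o_p(\mathcal V)$. Moreover $\hat A=(g/\hat g)\tilde A+o_p(u^r)\mathbf 1$, and
$$u^r\,\mathbb E\|q\|^2\lesssim u^r(nS+\alpha^rn^3)\lesssim\mathcal V .$$
These facts and Cauchy–Schwarz give
$$\sum_e\hat A_e(B\hat A)_e^2=\sum_{e\in E}q_e^2+\sum_e\zeta_eq_e^2+o_p(\mathcal V).$$

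The first sum has mean $H+J$. Apply Lemma 1 in $\mathbb R^E$ with $a_{e'}=(1\{e\sim e'\})_{e\in E}$. Here $\|a_{e'}\|^2\le2\Delta$ and we may take $M=2\Delta b_*$. By (A.4), the variance is $o(\mathcal V^2)$.

Now expand the second moment of the second sum. The diagonal terms total
$$\sum_ev_e\mathbb Eq_e^4\lesssim(\Delta^2+1+b_*)\mathcal V .$$
Terms indexed by disjoint pairs vanish. If $e\sim e'$, then $q_e$ is $\zeta_{e'}$ plus a variable independent of $(\zeta_e,\zeta_{e'})$, and likewise for $q_{e'}$. Integrating first over these two coordinates gives
$$|\mathbb E\,\zeta_e\zeta_{e'}q_e^2q_{e'}^2|\lesssim v_ev_{e'}(1+\mathbb Eq_e^2+\mathbb Eq_{e'}^2).$$
These terms total $O\{(1+b_*)\mathcal V\}$. The second sum is therefore $o_p(\mathcal V)$, which completes the proof. ∎

## Appendix C. Proofs of Proposition 1 and Theorem 2

### C.1. Proof of Proposition 1

Pass to a subsequence on which $\alpha n^{3/2}\gtrsim S$. The three moment statistics of LSK are averages of bounded variables that vanish when $K_e=0$. Their errors are therefore $O_p(\sqrt{u/N})=o_p(\delta)$.

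Their expectations are an invertible linear transformation of the first three moments of the two-point law with masses $1-\delta$ and $\delta$ at $\alpha$ and $p$. The explicit solution in Section B.1 shows that the resulting estimates satisfy $\tilde k-k=o_p(1)$ and $\tilde\delta/\delta=1+o_p(1)$.

With $Y=Y^{(1)}$, the LSK estimator can be written as
$$\hat\kappa_{\rm LSK}=1+(n-2)\tilde\delta+\frac{Y^\top BY}{2N\tilde\delta\tilde k^2}.$$
Let $\zeta'=(Y-\mathbb EY)/k$ and $F'=h^\top\zeta'+\zeta'^\top L\zeta'/2$. As in (A.5), $Y^\top BY/k^2=W+2F'+O_p(d+\alpha n)$. We have $\operatorname{Var}F'\gtrsim\alpha^2n^3\gtrsim S^2$, and so $\Delta+\alpha n=o(\sqrt{\operatorname{Var}F'})$. By Lemma 2, $F'$ is asymptotically normal. Finally,
$$\hat\kappa_{\rm LSK}/\kappa-1=2F'/S+o_p(\sqrt{\operatorname{Var}F'}/S),$$
which does not tend to zero in probability. ∎

### C.2. Proof of Theorem 2

By Theorem 1, with probability tending to one, $\theta$ takes one of at most three deterministic values in $[g\kappa/17,\,g\kappa/7]$. It suffices to treat each value separately, so we regard $\theta$ as fixed.

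Bernstein's inequality and a union bound show that, with probability tending to one,
$$|z_i-\mathbb Ez_i|\lesssim\sqrt{(d_i+\tau^2)\log n}+\log n\qquad\text{for all }i .$$
By the hypothesis on $\kappa$, it follows that $z_i-\bar z=gd_i/2+o(d_i+\kappa)$ uniformly in $i$. In the same way, the number of second-half true edges at $i$ is $d_i/2+o(d_i+\kappa)$.

On this event, $0\le w_i\lesssim d_i$ for all $i$, and $w_i\gtrsim d_i$ whenever $d_i\ge\kappa/2$. Vertices with $d_i<\kappa/2$ contribute at most $\kappa m=S/2$ to $S$. Hence
$$\Gamma=\sum_{\{i,j\}\text{ in the second half}}(w_i+w_j)A_{ij}\asymp S .$$

Condition on the coins and the first-half data. Let $M_l^*$ be $R_l^*$ with $\alpha$ in place of $\hat\alpha$. Then $M_0^*\lesssim nm$, and (A.1) gives
$$M_l^*=k^l\Gamma+O_p\big(\sqrt{T+\alpha^lnS}\big)=O_p(S)\qquad(l\ge1).$$
Since $a=O_p(1/n)$, for $l\ge2$ we have $R_l^*-M_l^*=O_p(|a|S+a^2nm)=O_p(Sm^{-1/2})$. Therefore
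$$R_r^*/R_{r-1}^*-k=O_p\big(\varepsilon_0+\sqrt{\alpha^{r-1}n/S}\big)=O_p(\varepsilon_r^*).$$

The other inputs of Step 3 are at least as accurate. By (B.1) and (B.3), $R_r/(\delta k^r)-1=O_p(m^{-1/2}+\alpha^{r/2}/d)$. By (A.3) and (A.5), $Z^\top BZ/g^2-W=O_p(S\varepsilon_r^*)$. The result follows from (2.1). ∎

## Appendix D. Proof of Theorem 3

Put
$$\lambda_1=\alpha^{r/2}/d,\qquad\lambda_2=\alpha^{(r-1)/2}/d,\qquad\lambda_3=\alpha^rn^{3/2}/S=(\tau/\kappa)\lambda_1 .$$
We prove four lower bounds, each truncated at 1:

- (a) $\varepsilon_0$;
- (b) $\lambda_2\sqrt{d/\kappa}$;
- (c) $\lambda_1$, if $d\ll\kappa$;
- (d) $\lambda_2+\lambda_3$, if $\kappa\lesssim\tau$ and $d\ll\tau$.

It suffices to prove the theorem along a further subsequence of any subsequence. We may thus assume that each ratio under consideration is bounded or tends to infinity.

The four bounds then imply the theorem. The term $\lambda_1$ is covered by (b) if $\kappa\lesssim d$, and by (c) otherwise. The term $\lambda_3$ is $O(\lambda_1)$ unless $\kappa\ll\tau$, in which case (d) applies. This gives (i). For (ii), use (b) if $\kappa\lesssim d$, and (d) otherwise.

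### D.1. Proof of (a)

Keep each edge of $G$ independently with probability $1/2$. Write $A'=(A+\chi)/2$, where $\chi$ consists of independent signs on $E$ and zeros elsewhere. Then
$$\kappa'=1+\frac{\kappa-1}{2}+\frac{U'}{2m'},\qquad U'=A'^\top LA'-(\kappa-1)m'=\frac12\sum_{e\in E}\gamma_e\chi_e+\frac14\chi^\top L\chi .$$
By Lemma 3, $\mathbb EU'^2\lesssim T$. A polynomial $U$ of degree two in independent signs satisfies $\mathbb EU^4\le81(\mathbb EU^2)^2$, by Bonami's lemma (O'Donnell, 2014, Chapter 9). Hence $\mathbb EU'^4\lesssim T^2$. Also $2m'/m\to1$ and $S'\ge S/4+o_p(S)$, so the model lies in $\mathcal N_C$ with probability tending to one.

Given the data, draw $A''$ from the posterior, independently of $A'$, and define $\chi''$, $U''$ and $\kappa''$ accordingly. The pairs $(\chi_e,\chi_e'')$ are independent and centred. The outcome $K_e=0$ has probability at least $\beta^r$ in both states, so $\mathbb P(\chi_e\ne\chi_e'')\ge\beta^r/2$ for $e\in E$.

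The linear and quadratic parts of $U'-U''$ are orthogonal. Lemma 3 therefore gives $\mathbb E(U'-U'')^2\gtrsim T$. By the Paley–Zygmund inequality, $|U'-U''|\gtrsim\sqrt T$ with probability bounded away from zero. Since
$$\kappa'-\kappa''=(U'-U'')/m+o_p(\sqrt T/m),$$
we have $|\kappa'-\kappa''|\gtrsim\kappa\varepsilon_0$ with probability bounded away from zero. On this event, any estimator is at least half this distance from one of the two values. Its two errors have the same distribution, which proves (a) and the last sentence of the theorem.

### D.2. Tools for the remaining bounds

Let $t$ be a small constant times the truncated bound to be proved. We construct two priors that each give $\mathcal N_C$ probability at least $0.9$. Under them, $\kappa'$ lies within $o_p(t\kappa)$ of two values that have order $\kappa$ and differ by at least a constant times $t\kappa$. If the two laws of the data are within $1/4$ in total variation, the lower bound follows by reduction to testing.

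The counts $K_e$ are sufficient. We bound total variation through the Kullback–Leibler divergence, using Pinsker's inequality and $\mathrm{KL}\le\chi^2$.

For a graph with independent edges of probabilities $\pi_e$ and expected degrees $\mu_i$, direct expansion gives
$$\operatorname{Var}m'\le\mathbf 1^\top\pi,\qquad\operatorname{Var}(A'^\top LA')\lesssim\sum_i(\mu_i^2+\mu_i^3),\qquad\mathbb ET'\lesssim\sum_i(\mu_i+\mu_i^3). \tag{D.1}$$
Under each prior below, the last bound and Markov's inequality give $T'\le CT$ with probability at least $0.99$.

Write $\mathsf B_q=\mathrm{Bin}(r,q)$ and $\nu=\mathsf B_p-\mathsf B_\alpha$. A pair with edge probability $\pi$ has count distribution $\mathsf B_\alpha+\pi\nu$, whose mass at $j$ is at least a constant times $\alpha^j$.

The *thinned alternative* to a prior multiplies all edge probabilities by $1-t$ and replaces $p$ by the solution $p'=p+O(t)$ of $(1-t)(p'^r-\alpha^r)=g$. The count distribution becomes $\mathsf B_\alpha+\pi\nu'$, where $\nu'=(1-t)(\mathsf B_{p'}-\mathsf B_\alpha)$. By construction $\nu'(r)=\nu(r)$, and the other coordinates differ by $O(t)$. Hence
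$$\sum_j\{\nu(j)-\nu'(j)\}^2/\alpha^j\lesssim t^2/\alpha^{r-1}. \tag{D.2}$$

### D.3. Proof of (b)

By (a), we may assume that $t\gg\varepsilon_0$. Take independent edges with probabilities $\pi_{ij}=(d_i+d_j)/\{2(n-1)\}$. Then $\mathbf 1^\top\pi=m$, $\mu_i\asymp d_i+d$, $\pi^\top L\pi\asymp S$ and $\sum_e\pi_e^2\lesssim d\kappa$. By (D.1),
$$\kappa'-1=\frac{\pi^\top L\pi}{2m}\{1+O_p(\varepsilon_0)\}.$$
Under the thinned alternative, the leading factor is multiplied by $1-t$. By (D.2), the divergence is $O(t^2d\kappa/\alpha^{r-1})$, which is small for our choice of $t$.

### D.4. Proof of (c)

Again assume that $t\gg\varepsilon_0$. Compare $G$ with the graph obtained by adding each non-edge independently with probability $t\delta$. The divergence is $O(Nt^2\delta^2/\alpha^r)=O(t^2/\lambda_1^2)$.

The new graph has $m'/m=1+t(1-\delta)+o_p(t)$. The increase in $A^\top LA$ is nonnegative and has mean $O(tnd^2)=o(tS)$. Thus
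$$\kappa'-1=\frac{\kappa-1}{1+t(1-\delta)}+o_p(t\kappa),$$
as required.

### D.5. Proof of (d)

Let $M=\lfloor n/2\rfloor$ and $b=\kappa/n$. Then $b\to0$, because $\kappa\lesssim\tau\le\sqrt n$. Let $\xi_1,\dots,\xi_M$ be independent centred variables that equal 0 with probability $1/2$ and otherwise take the values $-\delta/4$ and $b$. Then $|\xi_i|\le b$ and
$$s:=\mathbb E\xi_i^2=\delta b/8\asymp S/n^3 .$$
Choose two disjoint sets of $M$ vertices. A pair joining vertex $i$ of the first set to the second set receives edge probability $\delta+\xi_i$. Every other pair receives probability $\delta$.

*Concentration of the branching factor.* We have $\mathbf 1^\top\pi=m+M\sum_i\xi_i$ and
$$\pi^\top L\pi=2(n-2)N\delta^2+4(n-2)\delta M\sum_i\xi_i+M(M-2)\sum_i\xi_i^2+M\Big(\sum_i\xi_i\Big)^2 .$$
Put $\eta=\{\kappa/(nd)\}^{1/2}$. Then $\eta\to0$ and $\eta/\lambda_1=\sqrt{\kappa d}/\tau\to0$. All expected degrees are $O(\kappa)$, so Chebyshev's inequality and (D.1) give $m'=m\{1+O_p(\eta)\}$ and
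$$\kappa'-1=\frac{2(n-2)N\delta^2+M^2(M-2)s}{2m}\{1+O_p(\eta)\}.$$
The numerator has order $S$, and so does its second term.

We use two alternatives. The first replaces each $\xi_i$ by $(1-t)\xi_i$, with $t$ a small multiple of $\min(1,\lambda_3)$. The second is the thinned alternative, with $t$ a small multiple of $\min(1,\lambda_2)$. In both cases $\eta\ll t$, and the limiting value of $\kappa'$ moves by an amount of order $t\kappa$.

*Comparison of mixtures.* Let $P_0=\mathsf B_\alpha+\delta\nu$ and $\|\nu\|^2=\sum_j\nu(j)^2/P_0(j)$. Take $\nu'=(1-t)\nu$ for the first alternative, and $\nu'$ as in (D.2) for the second. For small $t$, every $P_0+\xi_i\nu'$ is a probability law bounded below by $P_0/2$.

Consider the $M$ pairs joining one vertex of the first set to the second set. Relative to $P_0^{\otimes M}$, their counts have likelihood ratio
$$\Lambda=\mathbb E_\xi\prod_{j=1}^M\big\{1+\xi\,\nu(K_j)/P_0(K_j)\big\}.$$
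Define $\Lambda'$ in the same way from $\nu'$. The atom of $\xi$ at zero gives $\Lambda,\Lambda'\ge1/2$.

Let $I=\max(\|\nu\|^2,\|\nu'\|^2)\lesssim\alpha^{-r}$. Orthogonality of the products, and a telescoping bound for tensor powers, give
$$\begin{aligned}\mathbb E_0(\Lambda-\Lambda')^2&=\sum_{l\ge2}\binom Ml(\mathbb E\xi^l)^2\,\|\nu^{\otimes l}-\nu'^{\otimes l}\|^2\\&\le M^2s^2I\,\|\nu-\nu'\|^2\sum_{l\ge2}\frac{l^2}{l!}(Mb^2I)^{l-2}.\end{aligned}$$
The last series is bounded, since $Mb^2I\lesssim\kappa^2/\tau^2\lesssim1$. The $\chi^2$ divergence for this vertex is at most twice the displayed quantity. The $M$ vertices contribute independently, so the total divergence is
$$O\big(n^3s^2\alpha^{-r}\|\nu-\nu'\|^2\big)=O\big(\alpha^r\|\nu-\nu'\|^2/\lambda_3^2\big). \tag{D.3}$$

For the first alternative, $\|\nu-\nu'\|^2\lesssim t^2\alpha^{-r}$. Then (D.3) is $O(t^2/\lambda_3^2)$, which proves the bound $\lambda_3$.

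For the second, (D.2) and $\lambda_3\gtrsim\lambda_1=\sqrt\alpha\,\lambda_2$ show that (D.3) is $O(t^2/\lambda_2^2)$. The thinned alternative itself differs from the mixture defined by $\Lambda'$ by the addition of $\delta(\nu'-\nu)$ to the conditional law of every count. By convexity, this further change has divergence at most
$$2N\delta^2\|\nu-\nu'\|^2=O(t^2/\lambda_2^2).$$
The triangle inequality for total variation now gives the bound $\lambda_2$. ∎
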